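# A SHORT PROOF OF OPTIMAL COMMUNITY DETECTION WITH GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short proof of the main result of *Optimal Community Detection with Graphical Neural Networks*: a two-stage ReLU graph neural network (GNN) attains the minimax misclassification rate in the stochastic block model (SBM). The core of that result is the theorem that a GNN can reproduce orthogonal iteration. The original proof simulates a QR decomposition at every step and tracks the accumulated error. We multiply by the adjacency matrix exactly and normalize once, so no error accumulates. Two explicit ReLU formulas then produce and refine the labels. The model assumptions are unchanged, and for logarithmic degrees the depth falls from $O((\log n)^3/(\log\log n)^2)$ to $O(\log n/\log\log n)$.

## 1 INTRODUCTION

The statistical limits of community detection in the SBM are well understood. Zhang & Zhou (2016) determine the minimax misclassification rate, and Gao et al. (2017) attain it by refining a spectral estimate. Wang et al. (2020) obtain exact recovery of two equal communities from $O(\log n/\log\log n)$ orthogonal and projected power iterations.

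On the deep learning side, Kawamoto et al. (2018) and Chen et al. (2019) relate message passing to power iteration. Huang et al. (2022) recover leading eigenvectors by adding a matrix inversion to each layer. The manuscript named above, cited as [OCD], asks whether ReLU layers with fixed weights suffice. Its Theorem 1 computes the leading eigenspace, its Theorem 2 extracts labels, and its Theorem 3 refines them to the minimax rate. We know of no other proof of these results for this architecture.

Most of the work in [OCD] goes into Theorem 1. It builds approximate inner products, norms and reciprocals, controls the singular values of every iterate, and solves an error recursion by a double induction (its Lemmas 7–13). This note avoids all three steps. Intermediate QR decompositions do not change the column space, so they can be omitted. The final one is a continuous function of a node's own features and one sum over all nodes, so three layers approximate it.

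The ingredients have precedents. Normalizing only at the end is classical (Golub & Van Loan, 2013), and Boutsidis et al. (2015) use it for spectral clustering with an exact final SVD. Sum pooling is the device of Zaheer et al. (2017). Our rounding rule adapts the rotation to nonnegativity of Plumbley (2002). Our refinement uses the penalized scores of Gao et al. (2017) and contraction to an oracle error, as in Gao & Zhang (2022).

**Contributions.**

- We prove Theorem 1 of [OCD] in full, with smaller depth, from two norm inequalities and one approximation step.
- We prove its Theorem 3 in full, allowing the initial labels to depend arbitrarily on the graph.
- We prove the bound of its Theorem 2 for any prescribed initialization rule, with weights independent of the realized graph. We also show that no single network can serve every admissible initialization.

Beyond textbook facts, the only result we import is the standard bound on $\|A-\mathbb EA\|_2$, which [OCD] also imports.

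**Notations.** $J$ is the $n\times n$ matrix of ones, and $\rho(x)=\max(x,0)$ acts entrywise. $Z(\sigma)$ is the one-hot matrix of a labeling $\sigma$. For $Y,Y'\in\mathbb R^{n\times K}$ of rank $K$, $\mathrm{dist}(Y,Y')$ is the spectral distance between the orthogonal projections onto their column spaces.

## 2 MODEL AND ALGORITHM

### 2.1 THE SBM SETUP

Fix $K\ge2$ and labels $\sigma\in[K]^n$ with community sizes $n_1,\dots,n_K$. Put $Z=Z(\sigma)$ and $P=(p-q)ZZ^\top+qJ$, where $0<q<p<1$. The adjacency matrix $A$ is symmetric with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. The loss $\ell_0(\sigma,\hat\sigma)$ is the fraction of mislabeled nodes, minimized over permutations of $[K]$.

Order the eigenvalues of $A$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and set $\Lambda_1=\mathrm{diag}(\lambda_1,\dots,\lambda_K)$. Let $V_1$ hold the first $K$ orthonormal eigenvectors and $V_2$ the rest. Then
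$$\mathrm{dist}(Y,V_1)=\max_{x\ne0}\|V_2^\top Yx\|/\|Yx\|.$$

### 2.2 THE GNN FRAMEWORK

We need only three of the operators allowed in [OCD]. A layer maps node features $x$ to
$$[\rho(\bar z),\bar z],\qquad \bar z=x\theta_I+Jx\theta_J+Ax\theta_A.$$
As in the proofs of [OCD], the input includes a column of ones, which supplies biases, and the output is the last $\bar z$. The linear half of a layer can carry any column forward. A node's label is the index of its largest output, with ties going to the smallest index.

Our weights may depend on $n,K,p,q$ and the constants in the statements. They never depend on the realized graph, the labels or the community sizes.

### 2.3 A TWO-STAGE GNN SCHEME

The first network receives $Q_0\in\mathbb R^{n\times K}$ with orthonormal columns and returns labels $\sigma^{(0)}$. The second receives $Z(\sigma^{(0)})$ and returns $\hat\sigma$.

The first network imitates orthogonal iteration, which is defined by the QR decompositions $AQ_{t-1}=Q_tR_t$, where $R_t$ has positive diagonal.

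## 3 THEORETICAL RESULTS

Throughout, $n$ is sufficiently large and the standing assumptions of [OCD] hold.

**Assumption 1.** $n/(\beta K)\le n_k\le\beta n/K$ for all $k$, with $\beta$ fixed.

**Assumption 2.** $n(p-q)\gg\sqrt d$, where $d=\max\{np,\log n\}$.

Theorem 5.2 of Lei & Rinaldo (2015) concerns graphs with independent edges of probability at most $d/n$, where $d\ge\log n$. It states that for each $c_0>0$ there is $C=C(c_0)$ such that $\|A-\mathbb EA\|_2\le C\sqrt d$ with probability at least $1-n^{-c_0}$. Fix $c_0$ and define
$$\Delta=(C+1)\sqrt d,\qquad \gamma=\frac{n(p-q)}{\beta K},\qquad \kappa=\frac\Delta\gamma,\qquad \xi=\log\frac1{4\kappa}.$$
Since $P=\mathbb EA+pI$, the event
$$\mathcal E=\{\|A-P\|_2\le\Delta\}$$
has probability at least $1-n^{-c_0}$. We have $n^{-1/2}\le\kappa\to0$, so $\xi\to\infty$ and $\xi\le\log n$. This is the $\xi$ of [OCD], with its constant $c_2$ equal to $1/(4(C+1)\beta K)$.

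### 3.1 ERROR BOUND FOR THE LEADING EIGENSPACE

Fix $r>1$. Call $Q_0$ *admissible* if it has orthonormal columns and satisfies condition (7) of [OCD]:
$$\sigma_{\min}(\Lambda_1V_1^\top Q_0)\ge n^{-(r-1)}.\tag{1}$$

**Theorem 1.** *Let $s>0$, $0<\delta\le n^{-s}/4$ and $T=\lceil(s+r)\log n/\xi\rceil$. There is a GNN of depth $T+3$ whose output $\widehat Q$ satisfies, on $\mathcal E$ and for every admissible $Q_0$,*
$$\mathrm{dist}(\widehat Q,V_1)\le n^{-s},\qquad \|\widehat Q-Q_T\|_F\le\delta.$$

**Remark 1.** Theorem 1 of [OCD] asserts the first inequality with depth at most
$$8K^2(s+r)^2r\frac{(\log n)^3}{\xi^2}+8K^2((K+1)r+s)(s+r)\frac{(\log n)^2}{\xi}.\tag{2}$$
With $u=(s+r)\log n/\xi\ge1$, this exceeds $8u^2\log n$, whereas $T+3\le5u$. Our first $T$ layers, of width $O(K)$, already give that inequality. The last three supply the near-orthonormality that [OCD] obtains within its proof.

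### 3.2 THE MISCLASSIFICATION RATES

**Theorem 2.** *Take $s=1$, and fix any deterministic or random rule for choosing $Q_0$ given $A$. There is a GNN of depth $T+O(1)$ whose labels satisfy*
$$\ell_0(\sigma,\sigma^{(0)})\le576K\kappa^2$$
*almost surely on the event that $\mathcal E$ holds and $Q_0$ is admissible.*

**Remark 2.** The depth is within (2). Also $\kappa^2=O(R)$, where
$$R=\frac{(np+\log n)(p+(K-1)q)^2}{n^2(p-q)^4}$$
is the rate in [OCD]. The read-out weights in Appendix E of [OCD] depend on $A$, $Q_0$ and $\sigma$. With fixed weights, the initialization rule must be chosen before the network, as the example in Appendix C shows.

Let $I(p,q)=-2\log(\sqrt{pq}+\sqrt{(1-p)(1-q)})$. Put $\tilde n=n/2$ for $K=2$ and $\tilde n=n/(\beta K)$ for $K\ge3$.

**Theorem 3.** *Let $\epsilon\in(0,1)$, $\zeta_n\to0$ and $L=\lceil\log n/\xi\rceil$. There is a GNN of depth $2L+1$ and width $O(K^2)$ with the following property. With probability tending to one, uniformly in $\sigma$, it maps every $\sigma^{(0)}$ with $\ell_0(\sigma,\sigma^{(0)})\le\zeta_n$ to labels satisfying*
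$$\ell_0(\sigma,\hat\sigma)<\exp[-(1-\epsilon)\tilde nI(p,q)].\tag{3}$$

**Remark 3.** Appendix D checks that this depth is within the bound in Theorem 3 of [OCD]. It also shows that the dependence of the weights on $(p,q)$ can be removed.

**Corollary 4.** *If $Q_0$ is Haar distributed and independent of $A$, the two stages attain (3) with probability tending to one, using $O(\log n/\xi)$ layers. When $p=a\log n/n$ and $q=b\log n/n$ with $a>b>0$ fixed, this depth is $O(\log n/\log\log n)$.*

## 4 CONCLUSION

The optimality of the two-stage GNN can be proved with approximation confined to three layers, since every other layer computes its formula exactly. Like Theorems 1–3 of [OCD], ours are existence results in exact arithmetic. Those theorems do not bound the width, and we do not bound it for the three normalizing layers. The statements about training and generalization in [OCD] (its Theorems 4–6) are not treated here.

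## REFERENCES

[OCD] *Optimal community detection with graphical neural networks.* Manuscript.

C. Boutsidis, A. Gittens and P. Kambadur. Spectral clustering via the power method – provably. *ICML*, 2015.

Z. Chen, X. Li and J. Bruna. Supervised community detection with line graph neural networks. *ICLR*, 2019.

N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR* 18, 2017.

C. Gao and A. Y. Zhang. Iterative algorithm for discrete structure recovery. *Ann. Statist.* 50, 2022.

G. H. Golub and C. F. Van Loan. *Matrix Computations*, 4th edition, 2013.

N. Huang, S. Villar, C. E. Priebe, D. Zheng, C. Huang, L. Yang and V. Braverman. From local to global: spectral-inspired graph neural networks. arXiv:2209.12054, 2022.

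T. Kawamoto, M. Tsubaki and T. Obuchi. Mean-field theory of graph neural networks in graph partitioning. *NeurIPS*, 2018.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.

M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

M. D. Plumbley. Conditions for nonnegative independent component analysis. *IEEE Signal Process. Lett.* 9, 2002.

P. Wang, Z. Zhou and A. M.-C. So. Non-convex exact community recovery in stochastic block model. arXiv:2006.15843, 2020.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. *NeurIPS*, 2017.

A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44, 2016.

## A TWO ELEMENTARY FACTS

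**Lemma 5.** *On $\mathcal E$, we have $|\lambda_K|\ge\gamma/2\ge1$ and $|\lambda_{K+1}|/|\lambda_K|\le e^{-\xi}/2$.*

*Proof.* The columns of $P$ lie in $\mathrm{col}(Z)$, and $P\succeq(p-q)ZZ^\top$. Hence $P$ has rank $K$, and its nonzero eigenvalues are at least $\gamma$. Weyl's inequality for singular values gives $|\lambda_K|\ge\gamma-\Delta\ge\gamma/2$ and $|\lambda_{K+1}|\le\Delta$. $\square$

The second fact is the classical approximation property of one hidden layer (Leshno et al., 1993).

**Lemma 6.** *A continuous function on a compact subset of $\mathbb R^k$ is a uniform limit of finite sums $\sum_jc_j\rho(\langle w_j,x\rangle+b_j)$.*

*Proof.* The functions $e^{\langle w,x\rangle}$ span an algebra that contains the constants and separates points, so their span is dense by Stone–Weierstrass. On a bounded interval, $e^t$ is a uniform limit of its piecewise linear interpolants. These are linear combinations of functions $\rho(t+b)$. $\square$

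## B PROOF OF THEOREM 1

**Exact multiplication.** Let each of the first $T$ layers multiply the previous $\bar z$ by $A/n$. This produces $Y=(A/n)^TQ_0$. For a unit vector $x$, condition (1) and $|\lambda_K|\le n$ give
$$\|V_1^\top Yx\|\ge n^{-T}|\lambda_K|^{T-1}n^{1-r}\ge n^{-T-r}|\lambda_K|^T,\qquad \|V_2^\top Yx\|\le n^{-T}|\lambda_{K+1}|^T.$$
By Lemma 5 and $\|A\|_2\le n$, the singular values of $Y$ lie in $[n^{-T-r},1]$, and
$$\mathrm{dist}(Y,V_1)\le n^r(e^{-\xi}/2)^T\le n^{-s}/2.\tag{4}$$

**One normalization.** Since $Y=Q_T(n^{-T}R_T\cdots R_1)$, the matrix $Q_T$ is the Q-factor of $Y$. Write $y_i$ for the rows of $Y$ and $\mathrm{chol}$ for the upper triangular Cholesky factor. Row $i$ of $Q_T$ is then
$$g\Big(y_i,\sum_jy_j^\top y_j\Big),\qquad g(y,G)=y\,\mathrm{chol}(G)^{-1}.$$
The function $g$ is uniformly continuous on the compact set
$$\mathcal K=\{(y,G):\ \|y\|\le1,\ G=G^\top,\ \tfrac12n^{-2(T+r)}I\preceq G\preceq2I\},$$
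which does not depend on $A$ or $Q_0$.

Use Lemma 6 to choose $\hat g$ within $\delta/(2\sqrt n)$ of $g$ on $\mathcal K$. Use it again to choose a symmetric-valued approximation $\hat f(y)$ of $y^\top y$ on the unit ball, and put $\widehat G=\sum_j\hat f(y_j)$. If $\hat f$ is accurate enough, then $(y_i,\widehat G)\in\mathcal K$, and replacing $Y^\top Y$ by $\widehat G$ changes $g$ by at most $\delta/(2\sqrt n)$. The matrix $\widehat Q$ with rows $\hat g(y_i,\widehat G)$ therefore satisfies $\|\widehat Q-Q_T\|_F\le\delta$.

Three layers compute $\widehat Q$. The first computes the ReLU units of $\hat f$. The second forms $\widehat G$ with $J$ and computes the units of $\hat g$. The third takes their linear combination.

Finally, $Q_T$ and $Y$ have the same column space, so (4) gives
$$\mathrm{dist}(\widehat Q,V_1)\le\frac{n^{-s}/2+\delta}{1-\delta}\le n^{-s}.\qquad\square$$

## C PROOF OF THEOREM 2

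**The features up to rotation.** Let $U=Z\,\mathrm{diag}(n_k^{-1/2})$. Since $(I-UU^\top)P=0$,
$$(I-UU^\top)V_1=(I-UU^\top)(A-P)V_1\Lambda_1^{-1},$$
which has norm at most $2\kappa$. By (4) with $s=1$, we get $\mathrm{dist}(Q_T,U)\le3\kappa$.

Take an SVD $U^\top Q_T=W_1\Sigma W_2^\top$ and put $W=W_1W_2^\top$. Then
$$\|Q_T-UW\|_F^2=2\sum_k(1-\Sigma_{kk})\le2\sum_k(1-\Sigma_{kk}^2)\le2K(3\kappa)^2.$$
Theorem 1 with $\delta=1/(4n)\le\kappa$ now yields
$$\widehat Q=UW+E,\qquad \|E\|_F\le6\sqrt K\kappa.$$

**The network.** Let $\nu(M)=\sum_{i,k}\rho(-M_{ik})$ and $b=\sqrt{\beta K}$. An orthogonal matrix with $\nu=0$ is a permutation matrix, because its rows have disjoint supports. By compactness of the orthogonal group, we can make two choices that depend only on $K$ and $\beta$:

- a number $a>0$ such that every orthogonal $O$ with $\nu(O)\le3ab$ is entrywise within $1/(4b)$ of a permutation matrix;
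- orthogonal matrices $O_1,\dots,O_N$ such that $\min_j\nu(WO_j)<a/2$ for every orthogonal $W$.

Put $X_j=\sqrt n\,\widehat QO_j$ and $w_j=\nu(X_j)/n$. There are finitely many graphs, and given the graph each $w_j$ has at most countably many atoms. So we can fix $\tau\in(a,2a)$ that almost surely differs from every $w_j$. The network outputs
$$F=\sum_{j=1}^N\rho\big(\min\{X_j-\tfrac12,\ \tau-w_j,\ w_1-\tau,\dots,w_{j-1}-\tau\}\big),$$
where all operations are entrywise. This takes $O(1)$ further layers, since $J$ computes sums and $\min(u,v)=u-\rho(u-v)$. Only the first $j$ with $w_j<\tau$ contributes to the sum. For that $j$, we have $F_{ik}>0$ exactly when $(X_j)_{ik}>1/2$.

**The error.** Row $i$ of $X_j^*=\sqrt n\,UWO_j$ is row $\sigma_i$ of $WO_j$ multiplied by $\sqrt{n/n_{\sigma_i}}\in[1,b]$. Hence
$$\nu(WO_j)/b\le\nu(X_j^*)/n\le\nu(WO_j),\qquad |w_j-\nu(X_j^*)/n|\le\sqrt K\|E\|_F\le a/2.$$
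So some $w_j$ is below $\tau$, and the first such $j$ has $\nu(WO_j)\le3ab$.

For this $j$ there is a permutation $\pi$ such that row $i$ of $X_j^*$ is at least $3/4$ in position $\pi(\sigma_i)$ and at most $1/4$ elsewhere. Node $i$ thus receives the label $\pi(\sigma_i)$ unless $\sqrt n\|E_{i\cdot}\|\ge1/4$. The fraction of such nodes is at most $16\|E\|_F^2\le576K\kappa^2$. $\square$

**Why the initialization rule comes first.** This example, in the spirit of Dym et al. (2024), is not used in the proofs. Take three equal communities and $1-p=q=n^{-3}$. With probability at least $1-1/n$, the graph consists of three disjoint cliques. Every $Q_0=UO$ with $O\in SO(3)$ is then admissible. The output of any GNN is continuous in $O$ and, by equivariance, constant on each clique.

Suppose the three cliques always receive distinct labels, forming a permutation $\pi_O$. If $O_m\to O$ and $\pi_{O_m}=\pi$, the tie rule gives $\pi_O\le\pi$ coordinatewise, so $\pi_O=\pi$. The sets $\{O:\pi_O=\pi\}$ are thus closed, and $\pi_O$ is constant because $SO(3)$ is connected. But cycling the rows of $O$ cycles the labels, a contradiction. Hence some admissible $Q_0$ gives $\ell_0\ge1/3$, although $R\to0$.

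## D PROOFS OF THEOREM 3 AND COROLLARY 4

**The network.** Fix $\alpha\in(0,1/4)$ with $(1-2\sqrt\alpha)^2-10\alpha>1-\epsilon/2$. Put $p'=p-\alpha(p-q)$ and $q'=q+\alpha(p-q)$. This shrinkage lets the proof cover unbounded $p/q$ and $p\to1$. Define $t$ and $\omega\in[q',p']$ by
$$2t=\int_{q'}^{p'}\frac{du}{u(1-u)},\qquad 2t\omega=\int_{q'}^{p'}\frac{u\,du}{u(1-u)}.$$
Let $B=A-\omega(J-I)$. Starting from $X^{(0)}=Z(\sigma^{(0)})$, the network performs $L$ rounds of
$$X^{(j+1)}=\phi(BX^{(j)}),\qquad \phi_k(y)=\rho\Big(1-\sum_l\rho(y_l-y_k)\Big),$$
where $\phi$ acts on rows. Each round takes two layers, and the output takes one more. The entries of $\phi(y)$ lie in $[0,1]$, and $\phi(y)$ is the $k$th unit vector whenever $y_k\ge y_l+1$ for all $l\ne k$.

**The oracle error.** Put $\mu=\alpha^2\tilde n(p-q)\ge\alpha^2\gamma$. Call node $i$ *bad* if $(BZ)_{i\sigma_i}<(BZ)_{il}+5\mu$ for some $l\ne\sigma_i$. Let $m$ be the number of bad nodes. We claim that, with probability tending to one,
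$$2m/n<\exp[-(1-\epsilon)\tilde nI(p,q)]=o(1).\tag{5}$$

Consider the Hellinger metric given by
$$h(u,v)^2=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2,$$
and write $h=h(p,q)$ and $h'=h(p',q')$. Then $I(p,q)=-2\log(1-h^2/2)\ge h^2$, and
$$\frac{(p-q)^2}4\Big(\frac1p+\frac1{1-q}\Big)\le h^2\le2(p-q).\tag{6}$$
In particular, $nh^2\to\infty$ by Assumption 2.

The squared metric is convex in each argument, so $h(p,p')$ and $h(q,q')$ are at most $\sqrt\alpha\,h$. Thus $h'\ge(1-2\sqrt\alpha)h$. Moreover,
$$2t\le(p-q)\Big(\frac1{q'}+\frac1{1-p'}\Big),\qquad q'\ge\alpha p,\qquad 1-p'\ge\alpha(1-q).$$
With (6), these give $5t\mu\le10\alpha\tilde nh^2$.

By definition, $e^{t(1-\omega)}=\sqrt{p'/q'}$ and $e^{t\omega}=\sqrt{(1-q')/(1-p')}$. Therefore $e^{t(x-\omega)}$ has mean $1-h'^2/2$ when $x\sim\mathrm{Bernoulli}(q')$, and $e^{-t(x-\omega)}$ has the same mean when $x\sim\mathrm{Bernoulli}(p')$. Replacing $q'$ by $q$ and $p'$ by $p$ decreases these means.

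The difference $(BZ)_{il}-(BZ)_{i\sigma_i}$ is a sum of $n_l+n_{\sigma_i}-1\ge2\tilde n-1$ independent terms of these two kinds. Chernoff's bound gives
$$\mathbb Em/n\le K\exp\big[5t\mu-(\tilde n-\tfrac12)h'^2\big]\le K\exp[-(1-\epsilon/2)\tilde nh^2].$$
If $p-q\le n^{-1/4}$, then $I(p,q)=(1+o(1))h^2$, and Markov's inequality gives (5). Otherwise (6) gives $nh^2\ge\sqrt n/2$, so $\mathbb Em\to0$ and (5) holds with $m=0$.

**Contraction.** Assume $\mathcal E$ and (5). The rest of the argument is deterministic, so it applies to all $\sigma^{(0)}$ at once. Let $\mathrm{err}(X)$ count the rows in which $X$ differs from $Z$. Rename the communities so that $\mathrm{err}(X^{(0)})\le\zeta_nn$. This changes neither $\mathcal E$ nor $m$.

Suppose $X\in[0,1]^{n\times K}$ and $\mathrm{err}(X)\le\alpha^2\tilde n$. Write
$$BX-BZ=(P-\omega J)(X-Z)+(A-P+\omega I)(X-Z).\tag{7}$$
Each entry of the first term has magnitude at most $(p-q)\,\mathrm{err}(X)\le\mu$. The second term has squared Frobenius norm at most $4\Delta^2K\,\mathrm{err}(X)$. The number of its rows containing an entry of magnitude above $\mu$ is therefore at most
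$$4K\alpha^{-4}\kappa^2\,\mathrm{err}(X)\le\kappa\,\mathrm{err}(X).$$
Outside these rows and the bad ones, the correct entry of $BX$ leads by at least $\mu\ge1$. Hence
$$\mathrm{err}(\phi(BX))\le m+\kappa\,\mathrm{err}(X).$$
By induction, $\mathrm{err}(X^{(j)})\le2m+\kappa^j\zeta_nn$. This is $o(n)$, so the condition $\mathrm{err}\le\alpha^2\tilde n$ persists. Since $\kappa^Ln<1$ and the count is an integer, $\mathrm{err}(X^{(L)})\le2m$. Now (5) gives (3). $\square$

**Proof of Corollary 4.** Write $Q_0=S(S^\top S)^{-1/2}$, where $S$ is a standard Gaussian matrix independent of $A$. On $\mathcal E$,
$$\sigma_{\min}(\Lambda_1V_1^\top Q_0)\ge\sigma_{\min}(V_1^\top S)/\|S\|_F.$$
The matrix $V_1^\top S$ is a $K\times K$ standard Gaussian, so the numerator is almost surely positive and its law does not depend on $n$. The denominator is $O_P(\sqrt n)$. Thus (1) holds for $r=2$ with probability tending to one. Apply Theorem 2, and then Theorem 3 with $\zeta_n=576K\kappa^2$. $\square$

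**The depth in Remark 3.** With $\varrho=\sqrt{p(1-q)/(q(1-p))}$, Theorem 3 of [OCD] allows depth
$$\frac{3K}{\log2}\big(-\log\epsilon-\log I(p,q)+\varrho+\log88\big)+20K.$$
If $p-q\le n^{-1/4}$, then $I(p,q)=O(n^{-1/4})$. The allowance exceeds $\log n$, while $L=o(\log n)$.

Otherwise $\kappa=O(n^{-1/4})$, so $L\le5$. The allowance is at least $20K$, because $e^{-I(p,q)/2}\ge\sqrt{q/p}\ge1/\varrho$ implies $\log I(p,q)\le2\log\varrho\le\varrho$. In both cases even $3L+3$ layers are permitted.

**Unknown $p$ and $q$.** Apart from the number of rounds, $(p,q)$ enters the network only through $\omega=\omega(p,q)$. Let $x_1,x_2$ be the first two columns of $X^{(0)}$, and set
$$\hat p=\frac{x_1^\top Ax_1}{(\mathbf 1^\top x_1)^2},\qquad \hat q=\frac{x_1^\top Ax_2}{(\mathbf 1^\top x_1)(\mathbf 1^\top x_2)}.$$
On $\mathcal E$, both estimates have error $O(\kappa+\zeta_n)(p-q)$. Now $\omega$ is the mean of $u$ over $[q',p']$ with weight $1/(u(1-u))$. Within distance $\alpha(p-q)/2$ of that interval, the weight varies by a factor of at most $4/\alpha^2$. Hence $\hat\omega=\omega(\hat p,\hat q)=\omega+o(p-q)$.

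One layer computes the entrywise products of $x_1$ with $Ax_k$ as $\rho(Ax_k-n(\mathbf 1-x_1))$. The four sums defining $\hat p$ and $\hat q$ range over a finite set, so by Lemma 6 a second layer gives $\hat\omega$ within $1/n$. One extra layer per round multiplies this value by $(J-I)X^{(j)}$, with entrywise error at most $1$.

These changes add $o(\mu)$ to each entry of the first term in (7). That term is itself $o(\mu)$ along the iterates, so the contraction argument is unchanged. The resulting network has depth $3L+3$, though no longer bounded width. Taking $L=\lceil\log n\rceil$ makes it entirely independent of $(p,q)$.
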